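\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Dimension-Free Trade-off between Joint and Separate Oracles\\ for Non-smooth Euclidean Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider convex-concave saddle-point problems with operator $F=\nabla G+H$ on a set of Euclidean radius $R$, where $G$ is separable, convex and $L$-smooth, and $H$ is monotone with $\|H\|\le M$. Put $a=\sqrt{LR^2/\eps}$ and $b=MR/\eps$. Mirror-prox sliding reaches accuracy $\eps$ with $O(a)$ calls to $\nabla G$ and $O(a+b^2)$ calls to $H$. We determine how much of this separate access can be replaced by calls to the sum $F$. For $a,b$ above an absolute constant, and up to constant factors, budgets $n_G,n_H,n_F$ suffice for a randomized method in every dimension if and only if $n_G+n_F\gtrsim a$, $n_H+n_F\gtrsim b^2$, and either $n_G+n_H\gtrsim b^2$ or $n_F\gtrsim ab$. The lower bound holds in polynomial dimension, even if each call is a batch of parallel queries. We also show that the additive error $\delta$ of inexact sliding has the optimal coefficient $1$ among dimension-free guarantees on general convex sets.
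\end{abstract}

\section{Introduction}

Sliding methods \cite{Lan16} evaluate the terms of a composite problem at different frequencies. Lan and Ouyang \cite{LO21} constructed such a method for variational inequalities (VI) with operator $F=\nabla G+H$. Kuruzov, Rogozin, Yarmoshik and Gasnikov \cite{KRYG} extended it to non-smooth $H$ and applied it to decentralized saddle-point problems (SPP). Suppose that $G$ is $L$-smooth, $\|H\|\le M$ and the feasible set has radius $R$, and write
\[
a=\sqrt{LR^2/\eps},\qquad b=MR/\eps .
\]
Then the method of \cite{KRYG} makes $O(a)$ calls to $\nabla G$ and $O(a+b^2)$ calls to $H$.

This guarantee assumes that the two parts can be evaluated separately. In convex minimization the assumption does not affect the total count, since $O(a+b^2)$ subgradients of the sum are enough \cite{Lan12}. For SPP, mirror-prox applied to the sum gives only $O(a^2+b^2)$ \cite{JNT}. We ask whether sliding can do without separate access, or at least use it rarely.

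It cannot. Let a method make $n_G$, $n_H$ and $n_F$ calls to $\nabla G$, $H$ and $F$. We prove that, for large $a$ and $b$, a randomized method can reach accuracy $\eps$ in every dimension exactly when
\begin{equation}\label{eq:theta}
\Theta=\min\left\{\frac{n_G+n_F}{a},\quad \frac{n_H+n_F}{b^2},\quad \frac{n_G+n_H}{b^2}+\frac{n_F}{ab}\right\}
\end{equation}
is at least of constant order. The first two conditions are classical, and the third is our main result. It says that $o(b^2)$ separate evaluations leave the cost at order $ab+b^2$, which can be achieved with none. Conversely, $O(b^2)$ evaluations of $H$ reduce the number of calls to $F$ to $O(a)$.

The closest earlier work is that of Wang and Li \cite{WL}. For smooth SPP with a single gradient oracle and coupling constant $L_{xy}$, their upper bound contains the mixed term $\sqrt{LL_{xy}}/\eps$, which is the smooth analogue of $ab$. The lower bound of Zhang, Hong and Zhang \cite{ZHZ} has no such term. Problems with a separate oracle for each part are studied in \cite{CLO,LO21} and more recently in \cite{NG,NC}. We are not aware of earlier bounds for methods that combine separate oracles with an oracle for the sum.

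\medskip\noindent\textbf{Problem statement.} We consider
\begin{equation}\label{eq:spp}
\min_{x\in X}\max_{y\in Y}\ \big[f(x,y)=g_1(x)-g_2(y)+\Phi(x,y)\big].
\end{equation}
For $z=(x,y)\in Z=X\times Y$ put $G(z)=g_1(x)+g_2(y)$, $H(z)=(\nabla_x\Phi,-\nabla_y\Phi)$ and $F=\nabla G+H$. Here $H$ is a fixed measurable selection of partial subgradients.

\begin{assumption}\label{as:main}
The set $Z$ is convex and compact and lies within distance $R$ of a known point $z_0\in Z$. The functions $g_1,g_2$ are convex and $L$-smooth, $\Phi$ is convex-concave, and $\|H\|\le M$ on $Z$.
\end{assumption}

A method knows $Z,L,M,R,\eps$ and may be adaptive and randomized. In one \emph{call} it chooses one of the oracles $\nabla G$, $H$, $F$ and at most $m$ points of $Z$. It receives the answers at these points, together with the values of $(g_1,g_2)$, $\Phi$ or $f$ respectively. The budgets $n_G,n_H,n_F$ bound the numbers of calls, and the output is a point of $Z$. Our methods use $m=1$, and our lower bounds allow any $m$.

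Let $D(z,u)=\Phi(x,u_y)-\Phi(u_x,y)$. The function $D(\cdot,u)$ is convex and $2M$-Lipschitz, and
\begin{equation}\label{eq:D}
\ip{H(u)}{z-u}\le D(z,u)\le\ip{H(z)}{z-u}.
\end{equation}
The criterion of \cite{LO21,KRYG} and the duality gap are, respectively,
\[
Q(z)=\sup_{u\in Z}\big[G(z)-G(u)+\ip{H(u)}{z-u}\big],\qquad
\Gap(z)=\sup_{u\in Z}\big[G(z)-G(u)+D(z,u)\big].
\]
We have $0\le Q\le\Gap$. We prove upper bounds for $\Gap$ and lower bounds for $Q$, so both hold for either criterion.

\medskip\noindent\textbf{Notations.} Norms are Euclidean (Frobenius for matrices). We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. Constants in $O(\cdot)$ are absolute. Auxiliary letters are local to each section.

\medskip\noindent\textbf{Paper organization.} Section~\ref{sec:upper} gives the upper bounds. Section~\ref{sec:hide} develops a tool for lower bounds against randomized methods, and Section~\ref{sec:inst} constructs the hard instance. The main theorem is in Section~\ref{sec:main}. Section~\ref{sec:delta} treats the additive error of inexact sliding. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss the scope of the results and conclude.

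\section{Sliding methods with three oracles}\label{sec:upper}

Throughout this section Assumption~\ref{as:main} holds and $a,b\ge1$. All our methods use the same dual averaging loop. It takes a center $c\in Z$, a parameter $\lambda>0$ and positive weights $w_1,\dots,w_T$ with partial sums $W_t$, where $W_T=1$. Given vectors $d_t$, it computes
\begin{equation}\label{eq:loop}
v_0=c,\qquad v_t=\argmin_{v\in Z}\Big\{\sum_{i\le t}w_i\ip{d_i}{v}+\frac\lambda2(1+W_t)\|v-c\|^2\Big\}.
\end{equation}
It returns $p=\sum_tw_tv_t$ and $c^+=(c+v_T)/2$. Put
\[
\sigma^2=\sum_tw_t\|v_t-c\|^2,\qquad \Delta(u)=\|u-c\|^2-\|u-c^+\|^2-\|c^+-c\|^2 ,
\]
and note that $\|p-c\|\le\sigma$. When the loop is repeated, we index its runs by $k$ and set $c_1=z_0$, $c_{k+1}=c_k^+$.

\begin{lemma}\label{lem:da}
For every $u\in Z$,
\[
\sum_tw_t\ip{d_t}{v_t-u}+\frac\lambda2\sum_t\|v_t-v_{t-1}\|^2+\frac\lambda2\sigma^2\le2\lambda\Delta(u).
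\]
\end{lemma}
\begin{proof}
Let $\mu_t$ be the minimum in \eqref{eq:loop}, with $\mu_0=0$. Strong convexity gives
\[
\mu_t\ge\mu_{t-1}+\tfrac\lambda2\|v_t-v_{t-1}\|^2+w_t\ip{d_t}{v_t}+\tfrac\lambda2w_t\|v_t-c\|^2
\]
and $\mu_T+\lambda\|u-v_T\|^2\le\sum_tw_t\ip{d_t}{u}+\lambda\|u-c\|^2$. Combine these inequalities and use $\|u-c\|^2-\|u-v_T\|^2=2\Delta(u)$.
\end{proof}

We also use the standard step of accelerated methods. If $\varphi$ is convex and $L'$-smooth and $\gamma\in[0,1]$, then
\begin{equation}\label{eq:acc}
\varphi((1-\gamma)z+\gamma v)\le(1-\gamma)\varphi(z)+\gamma\varphi(u)+\gamma\ip{\nabla\varphi((1-\gamma)z+\gamma v')}{v-u}+\tfrac{L'\gamma^2}{2}\|v-v'\|^2 .
\end{equation}
The next lemma is a variant of the observation of d'Aspremont \cite{dA} that bounded gradient errors need not accumulate.

\begin{lemma}\label{lem:acc}
Let $\varphi$ be convex and $L'$-smooth, $T\ge2\sqrt{L'/\lambda}$ and $w_t=\frac{2t}{T(T+1)}$. Let
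\[
\underline v_t=\frac1{W_t}\Big(\sum_{i<t}w_iv_i+w_tv_{t-1}\Big),\qquad d_t=\nabla\varphi(\underline v_t)+e_t+h,\qquad\|e_t\|\le M,
\]
and put $\bar e=\sum_tw_te_t$. Then $\sum_tw_t\|\underline v_t-c\|\le6\sigma$, and for every $u\in Z$,
\[
\varphi(p)-\varphi(u)+\ip{\bar e+h}{c-u}\le2\lambda\Delta(u)+(M+\|h\|)\sigma-\tfrac\lambda2\sigma^2 .
\]
\end{lemma}
\begin{proof}
Since $v_0=c$ and $w_t\le2w_{t-1}$ for $t\ge2$, we have $W_t\|\underline v_t-c\|\le3\sum_{i<t}w_i\|v_i-c\|\le3\sqrt{W_t}\,\sigma$. The first claim follows from $\sum_tw_t/\sqrt{W_t}\le2$.

Apply \eqref{eq:acc} to the running weighted averages of the $v_t$ with $\gamma=w_t/W_t$, multiply by $W_t$ and sum. As $L'w_t^2/W_t\le4L'/T^2\le\lambda$, this gives
\[
\varphi(p)-\varphi(u)\le\sum_tw_t\ip{\nabla\varphi(\underline v_t)}{v_t-u}+\tfrac\lambda2\sum_t\|v_t-v_{t-1}\|^2 .
\]
Now use Lemma~\ref{lem:da} and $|\sum_tw_t\ip{e_t+h}{v_t-c}|\le(M+\|h\|)\sigma$.
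\end{proof}

For accelerated outer iterations we put $\gamma_k=\frac2{k+1}$, $B_k=\frac{k(k+1)}2$, $\bar z_0=z_0$ and $\bar z_k=(1-\gamma_k)\bar z_{k-1}+\gamma_kp_k$. Thus $\bar z_K=\sum_kkp_k/B_K$.

\medskip\noindent\textbf{Deterministic case.} Part 1 of the next theorem is the sliding bound of \cite{KRYG}. We include a short proof for the duality gap.

\begin{theorem}\label{th:det}
A point with $\Gap\le\eps$ can be found deterministically
\begin{enumerate}
\item with $O(a)$ calls to $\nabla G$ and $O(a+b^2)$ calls to $H$;
\item with $O(ab+b^2)$ calls to $F$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. In run $k$ compute $\xi_k=\nabla G((1-\gamma_k)\bar z_{k-1}+\gamma_kc_k)$ and take $\lambda_k=2L/k$, $w_t=1/T$, $d_t=\xi_k+H(v_{t-1})$. By \eqref{eq:D} and the Lipschitz property, $D(v_t,u)\le\ip{H(v_{t-1})}{v_t-u}+3M\|v_t-v_{t-1}\|$. So Lemma~\ref{lem:da} gives
\[
\ip{\xi_k}{p_k-u}+D(p_k,u)+\tfrac{\lambda_k}2\|p_k-c_k\|^2\le2\lambda_k\Delta_k(u)+\frac{9M^2}{2\lambda_kT}.
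\]
Multiply by $k$, apply \eqref{eq:acc} to $G$ using $L\gamma_k\le\lambda_k$, and sum. We get $B_K\Gap(\bar z_K)\le4LR^2+9M^2K^3/(4LT)$. It suffices to take $K=\lceil4a\rceil$ and $T=\lceil M^2K^3/(LR)^2\rceil$.

2. Use Lemma~\ref{lem:acc} with $\varphi=G$, $h=0$ and $d_t=F(\underline v_t)$, so that $e_t=H(\underline v_t)$. We have $D(p,u)\le\ip{e_t}{c-u}+3M\|\underline v_t-c\|+2M\sigma$. Averaging over $t$ gives $D(p,u)\le\ip{\bar e}{c-u}+20M\sigma$, and hence
\[
G(p)-G(u)+D(p,u)\le2\lambda\Delta(u)+21M\sigma-\tfrac\lambda2\sigma^2\le2\lambda\Delta(u)+221M^2/\lambda .
\]
The mean of $p_1,\dots,p_K$ therefore has gap at most $2\lambda R^2/K+221M^2/\lambda$. Take $\lambda=442M^2/\eps$, $K=\lceil4\lambda R^2/\eps\rceil=O(b^2)$ and $T=\lceil2\sqrt{L/\lambda}\,\rceil=O(1+a/b)$.
\end{proof}

\noindent\textbf{Randomized case.} When $a>b^2$, we move the smooth part into an accelerated inner loop, as in \cite{LO22}. This loop calls $F$ in place of $\nabla G$ and so picks up unwanted values of $H$. We estimate their average by one sample and subtract it in the next run.

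\begin{algorithm}[H]
\caption{Sliding with a sampled correction}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Number of runs $K$, $\beta=MK^{3/2}/R$, $T=\lceil\sqrt{8L/\beta}\,\rceil$, $\hat e_0=0$.
\FOR{$k=1,\dots,K$}
\STATE Compute $h_k=H(c_k)-\frac{k-1}k\hat e_{k-1}$.
\STATE Run \eqref{eq:loop} with $\lambda_k=\beta/k$, with $w_t,\underline v_t$ as in Lemma~\ref{lem:acc}, and with $d_t=F(\underline z_t)+h_k$, where $\underline z_t=(1-\gamma_k)\bar z_{k-1}+\gamma_k\underline v_t$.
\STATE Draw an index $t$ with probability $w_t$ and compute $\hat e_k=H(\underline z_t)$.
\ENDFOR
\RETURN $\bar z_K$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:rand}
Algorithm~\ref{alg} finds a point with $\mathbb E\Gap\le\eps/3$ using $O(b^2)$ calls to $H$ and $O(a+b^2)$ calls to $F$. The same holds with $\nabla G$ in place of $F$ if we set $\hat e_k=0$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:acc} to $\varphi_k(v)=G((1-\gamma_k)\bar z_{k-1}+\gamma_kv)/\gamma_k$, which is $L\gamma_k$-smooth. Here $e_t=H(\underline z_t)$, or $e_t=0$ in the second version, and $\|h_k\|\le2M$. After multiplication by $k$ we obtain
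\[
B_kG(\bar z_k)-B_{k-1}G(\bar z_{k-1})-kG(u)+k\ip{\bar e_k+h_k}{c_k-u}\le2\beta\Delta_k(u)+3Mk\sigma_k-\tfrac\beta2\sigma_k^2 .
\]
The inner product terms sum to
\[
\sum_kk\Big[\ip{H(c_k)}{c_k-u}+\ip{\bar e_k-\hat e_k}{c_k-u}+\ip{\hat e_k}{c_k-c_{k+1}}\Big]+K\ip{\hat e_K}{c_{K+1}-u}.
\]
Next, $D(p_k,u)\le\ip{H(c_k)}{c_k-u}+2M\sigma_k$, and
\[
5Mk\sigma_k-\tfrac\beta2\sigma_k^2+Mk\|c_{k+1}-c_k\|-2\beta\|c_{k+1}-c_k\|^2\le13M^2k^2/\beta .
\]
Therefore
\[
B_K\Gap(\bar z_K)\le2\beta R^2+\frac{13M^2K^3}\beta+2KMR+\sup_{u\in Z}\sum_kk\ip{\hat e_k-\bar e_k}{c_k-u}.
\]
The vectors $\hat e_k-\bar e_k$ are martingale differences with variance at most $M^2$. Replacing $c_k$ by $z_0$ does not change the expectation of the last term, which is thus at most $MRK^{3/2}$. We get $\mathbb E\Gap(\bar z_K)\le36MR/\sqrt K$. Take $K=\lceil(108b)^2\rceil$. Then $KT\le K+K^{1/4}\sqrt{8a^2/b}=O(b^2+a)$.
\end{proof}

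\section{Lower bounds}

\subsection{Hiding a chain from randomized methods}\label{sec:hide}

Fix integers $T,N\ge1$ and a number $\eta>0$. Let $X=Y$ be the ball of radius $r$ centered at zero in $\R^{T\times n}$, where $n>N$. The rows of $x$ are $x_1,\dots,x_T$. We call the first $N$ columns \emph{active} and the others \emph{decoys}. Number the $NT$ active entries column by column, from top to bottom. Let $\cE_k$ be the space of matrices supported on the first $k$ of them, with $\cE_k=\cE_{NT}$ for $k>NT$. A matrix is \emph{$k$-quiet} if all its later active entries are less than $\eta$ in absolute value.

An oracle has \emph{speed} $d\ge1$ if there is a tridiagonal $T\times T$ matrix $A$ such that, for all $k$ and all $k$-quiet $x,y$, its answer lies in $(Ax+\cE_{k+d})\times(Ay+\cE_{k+d})$. The zero oracle has speed $0$. For an orthogonal map $\mathcal O$ of $\R^{T\times n}$, the \emph{rotated instance} is obtained by substituting $(\mathcal O^\top x,\mathcal O^\top y)$ for $(x,y)$ and applying $\mathcal O$ to both blocks of each answer.

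Random rotations are a standard tool \cite{WS}. They are usually applied to functions that ignore small coordinates, whereas ours depend on them through $Ax$. The decoys make this harmless, because $A$ acts on every column in the same way. Repeated eigenvalues play a similar role in block Krylov lower bounds \cite{Chewi}.

\begin{lemma}\label{lem:hide}
Let the oracles have speeds $d_G,d_H,d_F$, and let $\mathcal O$ be Haar distributed. Suppose that $n$ exceeds a fixed polynomial in $T,N,r/\eta,m$ and the budgets. Let $(\hat x,\hat y)$ be the output of any method on the rotated instance. With probability at least $0.9$, both $\mathcal O^\top\hat x$ and $\mathcal O^\top\hat y$ are $k$-quiet for $k=d_Gn_G+d_Hn_H+d_Fn_F$.
\end{lemma}
\begin{proof}
Draw $q=2m(n_G+n_H+n_F)+2$ independent standard Gaussian $T\times n$ matrices. Let $\mathcal G\subset\R^n$ be the span of their $qT$ rows, and let $\Pi$ project $\R^n$ onto its first $N$ coordinates. Stack the rows into one matrix. With probability at least $0.9$, its first $N$ columns have norm at most $10\sqrt{qTN}$ and its remaining block has smallest singular value at least $\sqrt n/2$. Here $n$ is a large multiple of $qTN(1+r^2/\eta^2)$, or larger. On this event,
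\[
\|\Pi\xi\|\le\frac\eta{2r}\|\xi-\Pi\xi\|\qquad\text{for all }\xi\in\mathcal G .
\]
Let $\cL_k$ be the sum of $\cE_k$ and the space of matrices with all rows in $\mathcal G$. If $x\in\cL_k\cap X$, the $\mathcal G$-part $\xi$ of each row satisfies $\|\xi-\Pi\xi\|\le r$. So $x$ is $k$-quiet. Moreover, $A\cL_k\subset\cL_{k+1}$ for every tridiagonal $A$.

We reveal $\mathcal O$ gradually. At each moment it is known on a subspace $\cS$, initially $\{0\}$. By invariance of the Haar measure, its restriction to $\cS^\perp$ is conditionally a uniform isometry onto $(\mathcal O\cS)^\perp$. To compute $\mathcal O^\top x$ for a block $x\notin\mathcal O\cS$ of a query, we therefore need a uniform direction in $\cS^\perp$. We take the normalized projection of the next Gaussian matrix and add it to $\cS$. After treating all points of a call, we compute the unrotated answers, add their blocks to $\cS$, and sample their images under $\mathcal O$ with fresh randomness. The output is treated as one more query.

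On the event above, suppose that $\cS\subset\cL_k$ before a call. Then the unrotated queries lie in $\cL_k$ and are $k$-quiet. If the oracle has speed $d$, we have $\cS\subset\cL_{k+d}$ after the call. The lemma follows by induction.
\end{proof}

\subsection{The hard instance}\label{sec:inst}

Let $T,N\ge2$ and $r=4\sqrt N$. We construct an instance in which $F$ has speed $1$, while $\nabla G$ and $H$ have speed $T$. For $j\le N$ let $s_j=x_{1j}$ and $\ell_j=x_{Tj}$ be the two ends of column $j$.

The idea is as follows. A quadratic form links $s_j$ to $\ell_j$ by a chain of length $T$. The coupling comes from a game in which two players spread mass over the columns, the earlier column wins, and column $j$ costs about $s_j$. Column $j+1$ becomes visible only when mass moves into it. While $\ell_j$ is small, we cap the price of column $j$ so that this does not happen. The cap destroys convexity. We restore it by moving a term similar to $(s_j-\ell_j)_+^2$ from the smooth part to the coupling. Each part then exposes $\ell_j$, but their sum does not.

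Put $\tau=10^{-4}N^{-2}$ and $\eta=c_0\tau^3/\sqrt N<\tau/4$, where $c_0$ is a small absolute constant. Let $\chi:\R\to[0,1]$ be a $C^2$ function that equals $0$ on $(-\infty,\tau/2]$ and $1$ on $[\tau,\infty)$, with $\chi'=O(1/\tau)$ and $\chi''=O(1/\tau^2)$. For $t,\alpha\ge0$ define
\begin{gather*}
\theta(\ell)=\sign(\ell)(|\ell|-\eta)_+,\qquad h(\ell)=\ell^2-\theta(\ell)^2,\qquad \psi(s,\ell)=2(s-\ell-\tfrac\tau2)_+^2+2\chi(s)h(\ell),\\
\pi(t;p,q)=\min\{p,\max\{t,\,2t+2q-p\}\},\\
v_\alpha(p,q)=\tfrac12(p-2q)_+^2-(p-q)_+^2-\int_0^\alpha\pi(t;p,q)\,dt .
\end{gather*}

\begin{lemma}\label{lem:plane}
On the band $|\ell|\le5\sqrt N$, each of the functions
\[
2\chi(s)h(\ell),\qquad2(1-\chi(s))h(\ell),\qquad\psi(s,\ell),\qquad v_\alpha(s-\tau,\theta(\ell))+\psi(s,\ell)
\]
becomes convex after adding $\tau(s^2+\ell^2)$.
\end{lemma}
\begin{proof}
The function $h$ is convex with a Lipschitz derivative, $|h'|\le2\eta$ and $0\le h\le2\eta|\ell|$. So the Hessian of $\chi h$ differs almost everywhere from $\operatorname{diag}(0,\chi h'')$ by a matrix of norm $O(\eta\sqrt N/\tau^2)$. For small $c_0$ this norm is at most $\tau$. The same holds for $(1-\chi)h$, and the first three claims follow.

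Since $\frac12(p-2q)_+^2=\int_0^\infty(p-2q-t)_+dt$, we have
\[
v_\alpha(p,q)+(p-q)_+^2=\int_0^\alpha\max\{-p,\ -2q-t,\ p-2q-2t\}\,dt+\int_\alpha^\infty(p-2q-t)_+\,dt .
\]
The right side is convex. It is also differentiable, hence $C^1$, because for fixed $(p,q)$ the maxima have ties at only finitely many $t$. At $q=0$, the $q$-derivative of either integrand is $-2$ for $t<p$ and $0$ for $t>p$. Thus the $q$-derivative of the right side is $-2p_+$, and $\partial_qv_\alpha(p,0)=0$. It follows that $v_\alpha(s-\tau,\theta(\ell))$ is $C^1$. It therefore suffices to check convexity on each of finitely many convex pieces of the band. Write $p=s-\tau$, $q=\theta(\ell)$ and $w=s-\ell-\tau/2$.

On each of the pieces $\ell\ge\eta$ and $\ell\le-\eta$, the pair $(p,q)$ is affine in $(s,\ell)$ and $w-(p-q)$ is a positive constant. So both $v_\alpha+(p-q)_+^2$ and $2w_+^2-(p-q)_+^2$ are convex, and the first claim covers the remaining terms.

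For $|\ell|\le\eta$ we have $q=0$, and $v_\alpha(p,0)+p_+^2$ is convex. It remains to consider $\psi-p_+^2$. Where $p\le0$, the third claim applies. Where $p\ge0$, we have $\chi=1$ and $w>0$, so $\psi-p_+^2=2w^2+2\ell^2-p^2$. Its quadratic part is $(s-2\ell)^2$.
\end{proof}

For $j\le N$ put $p_j=s_j-\tau$, $q_j=\theta(\ell_j)$ and $w_j=s_j-\ell_j-\tau/2$. Unless stated otherwise, sums over $j$ run from $1$ to $N$. Define
\[
V(x)=\sum_jv_0(p_j,q_j),\qquad\rho(x)=\sum_j\big[2(q_j)_-^2+(s_j+\eta)_-^2\big],\qquad\Gamma=\rho-V .
\]
The function $\rho$ is convex, since $(q_j)_-=(\ell_j+\eta)_-$. From $\frac12(p-2q)_+^2\le\frac34(p-q)_+^2+\frac32q_-^2$ we obtain
\begin{equation}\label{eq:Gamma}
\Gamma\ge\sum_j\Big[\tfrac14(p_j-q_j)_+^2+\tfrac12(q_j)_-^2+(s_j+\eta)_-^2\Big].
\end{equation}

The game has positions $0,1,\dots,N+1$, and its strategies $\alpha,\beta$ are probability vectors on them. With $t_0=2\tau N$, the marginal price of position $j\in\{1,\dots,N\}$ is
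\[
P_j(t;x)=2\tau j+\begin{cases}\min\{p_j,0\},&0\le t\le t_0,\\ \pi(t-t_0;p_j,q_j),&t>t_0.\end{cases}
\]
It is nondecreasing in $t$ and $3$-Lipschitz in $x$. Position $N+1$ is free. Put
\begin{gather*}
I(\alpha;x)=\alpha_0(\Gamma(x)-2)-\sum_j\int_0^{\alpha_j}P_j(t;x)\,dt,\\
\Psi(x,y)=\max_\alpha\min_\beta\Big[I(\alpha;x)-I(\beta;y)+\sum_{i,i'=0}^{N+1}\alpha_i\beta_{i'}\sign(i'-i)\Big].
\end{gather*}
As $I$ is concave in $\alpha$, the game has an equilibrium and $\Psi(y,x)=-\Psi(x,y)$.

Let $\kappa\in\R^T$ have $\kappa_1=\kappa_T=1$ and all other entries $T^{-1/2}$, so that $\|\kappa\|^2\le3$. Define
\begin{gather*}
\Lambda(x)=4T\sum_{t<T}\Big\|\frac{x_t}{\kappa_t}-\frac{x_{t+1}}{\kappa_{t+1}}\Big\|^2+4\|x_T\|^2+2\tau\|x\|^2,\qquad S(x)=2\sum_j\psi(s_j,\ell_j),\\
U=V+\max\{V,\rho-7\},\qquad\nu=\Big(4\sum_j(w_j)_+^2+2\rho\Big)^{1/2},\qquad J=(\nu-20)_+^2 .
\end{gather*}
Our instance is \eqref{eq:spp} with
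\begin{gather*}
g_1=g_2=g=\Lambda-4\sum_jq_j^2-S+J,\\
\Phi(x,y)=\Psi(x,y)+W(x)-W(y),\qquad W=U+S-J+2\tau\|x\|^2 .
\end{gather*}
The terms $S$ and $J$ cancel in the sum:
\begin{equation}\label{eq:sum}
f(x,y)=\Psi(x,y)+E(x)-E(y),\qquad E=\Lambda+2\tau\|x\|^2-4\sum_jq_j^2+U .
\end{equation}

\begin{lemma}\label{lem:reg}
There is an absolute constant $C_1\ge2$ such that, for $\|x\|,\|y\|<5\sqrt N$, the function $g$ is convex and $C_1T^2$-smooth, $\Phi$ is convex-concave, and $\|H\|\le C_1$.
\end{lemma}
\begin{proof}
We have $\nu(x)=\|(\mathcal Ax)_+\|$ for an $O(1)$-Lipschitz affine map $\mathcal A$. So $\nu$ is convex and $O(1)$-Lipschitz. Further, $J$ is the squared distance from $\mathcal Ax$ to the sum of the nonpositive orthant and the ball of radius $20$. So $J$ is convex and $O(1)$-smooth.

By the Cauchy--Schwarz inequality, the first term of $\Lambda$ minus $4\sum_j(s_j-\ell_j)^2$ is a nonnegative quadratic form. The rest of $g$ is
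\[
4\sum_j\big[(s_j-\ell_j)^2-(w_j)_+^2\big]+\Big[4\sum_j(1-\chi(s_j))h(\ell_j)+2\tau\|x\|^2\Big]+4\sum_{j>N}x_{Tj}^2+J,
\]
which is convex by Lemma~\ref{lem:plane}. The form $\Lambda$ is $O(T^2)$-smooth, and $g-\Lambda$ is $O(1)$-smooth.

By antisymmetry, it remains to show that $\Phi(\cdot,y)$ is convex and $O(1)$-Lipschitz. Both properties can be checked locally. We use two observations.

First, let $\Gamma(x)>6$. By \eqref{eq:Gamma}, every price is at least $-\sqrt\Gamma-1$, and $\Gamma-2>\sqrt\Gamma+1$. Moving mass to position $0$ also cannot decrease the bilinear term. So $\alpha_0=1$ is a best response to every $\beta$, and $\Psi(\cdot,y)-\Gamma$ is constant on $\{\Gamma>6\}$.

Second, let $\Gamma(x)<8$. Since $w_j\le p_j-q_j+\tau$, inequality \eqref{eq:Gamma} gives $\sum_j(w_j)_+^2<49$ and $\rho<32$. Hence $\nu<20$ and $J=0$. Inequality \eqref{eq:Gamma} also bounds the gradients of $V$, $\rho$ and $S$ by $O(1)$. As $\sum_j\alpha_j\le1$, every $I(\alpha;\cdot)$ is locally $O(1)$-Lipschitz on $\{\Gamma<8\}$, and so is $\Phi(\cdot,y)$.

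We now cover the ball by three open sets, and omit terms that do not depend on $x$.

\emph{The set $\Gamma<7$.} Here $U=2V$, and $\Phi(\cdot,y)$ is a maximum over $\alpha$ of the functions
\[
\alpha_0\rho+(1-\alpha_0)V+\sum_j\Big[v_{(\alpha_j-t_0)_+}(p_j,q_j)+\min\{\alpha_j,t_0\}(p_j)_-\Big]+S+2\tau\|x\|^2 .
\]
They are convex by Lemma~\ref{lem:plane}: use one half of $S+2\tau\|x\|^2$ for $(1-\alpha_0)V$ and the other half for the sum.

\emph{The set $6<\Gamma<8$.} Here $\Phi(\cdot,y)=\rho+\max\{V,\rho-7\}+S+2\tau\|x\|^2$, which is convex by the same lemma.

\emph{The set $\Gamma>7$.} Here $\Phi(\cdot,y)=\nu^2-(\nu-20)_+^2+4\sum_j\chi(s_j)h(\ell_j)+2\tau\|x\|^2$. The map $\nu\mapsto\nu^2-(\nu-20)_+^2$ is convex, nondecreasing and $40$-Lipschitz on $[0,\infty)$. The sum of the other two terms is convex by Lemma~\ref{lem:plane}, and its gradient is $O(1)$.
\end{proof}

\begin{lemma}\label{lem:speed}
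The oracle $F$ has speed $1$. The oracles $\nabla G$ and $H$ have speed $T$.
\end{lemma}
\begin{proof}
For $k\ge NT$ there is nothing to check beyond the fact that the non-quadratic terms ignore the decoys. Let $(j-1)T\le k<jT$ with $j\le N$. A pair of $k$-quiet matrices lies in the open set where, for both of them,
\begin{equation}\label{eq:open}
|\ell_i|<\eta\quad(j\le i\le N),\qquad|s_i|<\eta\quad(j<i\le N).
\end{equation}
On this set $q_j=0$, and $p_i<0=q_i$ for $j<i\le N$. Therefore the prices of both players satisfy
\[
P_j(t)=2\tau j+\min\{p_j,(t-t_0)_+\},\qquad P_i(t)=2\tau i+p_i\ge2\tau j\quad(j<i\le N).
\]

Let $(\alpha,\beta)$ be an equilibrium of the game restricted to the positions $0,\dots,j$ and $N+1$. We claim that it is an equilibrium of the full game. The first player's payoff is separable and concave in $\alpha$. For $i\ge j$ let $\mu_i$ be its derivative in $\alpha_i$. By the optimality conditions on the simplex, it suffices to show that $\mu_i\le\max\{\mu_j,\mu_{N+1}\}$ for $j<i\le N$. The formulas for the prices give
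\[
\mu_i-\mu_{N+1}\le\beta_{N+1},\qquad\mu_i-\mu_j\le(\alpha_j-t_0)_+-\beta_j .
\]
If $\beta_{N+1}=0$, the first inequality is enough. If $\beta_{N+1}>0$, the second player does not gain by moving mass from $N+1$ to $j$. This means that
\[
\alpha_j+\alpha_{N+1}\le P_j(\beta_j;y)\le t_0+\beta_j ,
\]
and then the second inequality is enough. The same argument applies with the players exchanged, which proves the claim.

Thus on the set \eqref{eq:open} the function $\Psi$ is the value of the restricted game. This value, $U$ and $\sum_iq_i^2$ depend there only on the entries $s_1,\dots,s_j,\ell_1,\dots,\ell_{j-1}$, which are among the first $k+1$. The gradient of $\Lambda+2\tau\|x\|^2$ is $Ax$ with $A$ tridiagonal. By \eqref{eq:sum}, $F$ has speed $1$ for any selection of subgradients.

On the same set, $w_i<0$ and $\chi(s_i)=q_i=(s_i+\eta)_-=0$ for $i>j$. So $g-\Lambda$ depends only on the first $j$ columns. Since $jT\le k+T$, both $\nabla G$ and $H=F-\nabla G$ have speed $T$.
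\end{proof}

\begin{lemma}\label{lem:gap}
If $\hat x,\hat y\in X$ are $(N-1)T$-quiet, then $Q(\hat x,\hat y)>1/2$.
\end{lemma}
\begin{proof}
Let $x^\circ$ have its first $N-1$ columns equal to $2\kappa$, column $N$ equal to $\kappa/2$, and zero decoys. Then $\|x^\circ\|^2\le12N$, so $u=(x^\circ,x^\circ)\in Z$. Near $x^\circ$ we have $0<p_j<q_j$. Hence $V=\rho=U=0$ and $\pi(t;p_j,q_j)=p_j$.

Let both players put mass $t_0$ on each of the positions $1,\dots,N-1$ and the rest on $N$. Near $u$, the derivatives of a player's payoff are within $0.01$ of the following values:
\begin{itemize}
\item $-1$ at positions $0$ and $N+1$;
\item $1$ from the left and $-1$ from the right at positions $1,\dots,N-1$;
\item $-1/2$ at position $N$.
\end{itemize}
So this is an equilibrium, and $\Psi(x,y)=-(1-Nt_0)(x_{1N}-y_{1N})$ near $u$.

The first term of $\Lambda$ has zero gradient at $x^\circ$. Thus $\|\nabla E(x^\circ)\|\le8\eta\sqrt N+8\tau\|x^\circ\|\le34\tau\sqrt N$. The diameter of $X$ is $8\sqrt N$, and $|\hat x_{1N}|,|\hat y_{1N}|<\eta$. By convexity of $G$, the point $\hat z=(\hat x,\hat y)$ satisfies
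\[
Q(\hat z)\ge\ip{F(u)}{\hat z-u}\ge2\big[(1-Nt_0)(\tfrac12-\eta)-272\tau N\big]>\tfrac12 .\qedhere
\]
\end{proof}

\subsection{Main result}\label{sec:main}

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ such that the following holds for $a,b\ge C$, with $\Theta$ defined by \eqref{eq:theta}.
\begin{enumerate}
\item If $\Theta\ge C$, there is a randomized method with $m=1$ and budgets $n_G,n_H,n_F$ whose output has $\Gap\le\eps$ with probability at least $2/3$ on every problem satisfying Assumption~\ref{as:main}.
\item If $\Theta\le c$, then for every $m$ there is a Euclidean ball $X=Y$, of dimension polynomial in $a,b,m$ and the budgets, with the following property. For every randomized method with these budgets there is a problem on $X\times Y$ satisfying Assumption~\ref{as:main} on which the output has $Q>\eps$ with probability at least $0.9$.
\end{enumerate}
\end{theorem}
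\begin{proof}
1. Suppose first that $n_H+\min\{n_G,n_F\}<Cb^2/4$. The second term of \eqref{eq:theta} gives $n_F\ge3Cb^2/4$. Hence the minimum is $n_G$, and the third term gives $n_F\ge3Cab/4$. Part 2 of Theorem~\ref{th:det} applies.

Otherwise, half of each budget is enough to evaluate $H$ at a large multiple of $b^2$ points, directly or as $F-\nabla G$. By the first term of \eqref{eq:theta}, at least $Ca/4$ calls to one of $\nabla G$ and $F$ remain. If $a\le b^2$, use part 1 of Theorem~\ref{th:det}, computing $\nabla G$ as $F-H$ when necessary. If $a>b^2$, use Theorem~\ref{th:rand} and Markov's inequality.

2. In each case below we apply Lemma~\ref{lem:hide}, and then fix a rotation for which the failure probability is at least $0.9$. Rescaling the variables and the objective does not change $a$ and $b$. So it suffices to give an instance whose own values of these two parameters are at most $a$ and $b$.

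\emph{The first term of \eqref{eq:theta} is at most $c$.} We use Nesterov's quadratic \cite{Nes}. Take $N=1$, $T=\lfloor a/6\rfloor$, $r=\sqrt T$, $\eta=1/2$, $\Phi=0$ and
\[
g_1(x)=g_2(x)=\|x_1-(1,0,\dots,0)\|^2+\sum_{t<T}\|x_t-x_{t+1}\|^2 .
\]
This function is $8$-smooth, has minimum $0$ on $X$, and exceeds $1/(4T)$ at $(T-1)$-quiet points. The speeds are $d_G=d_F=1$ and $d_H=0$. Since $n_G+n_F<T$, the output has $Q>1/(2T)$. At this accuracy the instance has $LR^2/\eps=32T^2\le a^2$.

\emph{The second term is at most $c$.} We use Nemirovski's function \cite{Nem}. Take $T=1$, $N=\lfloor b^2/16\rfloor$, $r=2\sqrt N$, $\eta=1/(4N)$, $G=0$ and
\[
\Phi(x,y)=\varphi(x)-\varphi(y),\qquad\varphi(x)=\max_{j\le N}\,(-x_{1j}-2\eta j).
\]
The speeds are $d_H=d_F=1$ and $d_G=0$. Since $n_H+n_F<N$, the output is $(N-1)$-quiet. At the point $x^\circ$ with active entries $(2,\dots,2,1)$ and zero decoys, only $j=N$ attains the maximum. The choice $u=(x^\circ,x^\circ)$ gives $Q\ge2(1-\eta)>1$. At accuracy $1$ the instance has $MR/\eps=4\sqrt N\le b$.

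\emph{The third term is at most $c$.} If $a<b$, the second term is also at most $c$. Let $a\ge b$, and take the instance of Section~\ref{sec:inst} with
\[
N=\lfloor(b/(12C_1))^2\rfloor,\qquad T=\lfloor2a/b\rfloor\ge\max\{2,a/b\}.
\]
The radius of $Z$ is at most $6\sqrt N$. By Lemma~\ref{lem:reg}, at accuracy $1/2$ this instance has $LR^2/\eps\le72C_1T^2N\le a^2$ and $MR/\eps\le12C_1\sqrt N\le b$. By Lemma~\ref{lem:speed}, the output is $k$-quiet with
\[
k=n_F+T(n_G+n_H)\le T\Big(\frac ban_F+n_G+n_H\Big)\le cb^2T\le(N-1)T .
\]
Lemma~\ref{lem:gap} completes the proof.
\end{proof}

For example, let $b\ll a\ll b^2$. Sliding needs $O(a)$ calls to $\nabla G$ and $O(b^2)$ calls to $H$. Suppose that we keep the first budget but can call only $F$ in place of $H$. Then $\Omega(ab)$ calls are necessary, just as if $\nabla G$ were unavailable.

\subsection{The additive error of inexact sliding}\label{sec:delta}

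The general theorem of \cite{KRYG} concerns a monotone operator $H$, not necessarily bounded, such that
\begin{equation}\label{eq:three}
\ip{H(z_1)-H(z_2)}{z_1-z_3}\le\tfrac{M'}2\|z_1-z_2\|^2+\tfrac{M'}2\|z_1-z_3\|^2+\delta\qquad(z_1,z_2,z_3\in Z).
\end{equation}
It guarantees $Q\le\eps+\delta$ with a number of calls independent of the dimension. The oracle is exact, so one might hope that more calls reduce the term $\delta$. On general convex sets they do not.

\begin{proposition}
Let $K\ge1$, $\delta>0$ and $\zeta\in(0,1)$. There are a probability simplex $Z$, whose dimension depends on $K$ and $\zeta$, and a random subgradient field $H$ satisfying \eqref{eq:three} for every $M'\ge0$, with the following property. For the VI with $G=0$, every randomized method that evaluates $H$ at $K$ points has $Q\ge(1-\zeta)\delta$ with probability at least $1-\zeta$.
\end{proposition}
\begin{proof}
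By scaling let $\delta=1$. Put $\eta=\zeta/(K+2)$ and take an integer $B\ge(K+1)/(\eta\zeta)$. Index the coordinates by words of length $K+1$ over $B$ letters. Choose a word uniformly at random. Let $S_k$ be the set of words that share its first $k$ letters, and let $z(S_k)$ be the mass that $z$ puts on $S_k$. Define
\[
\varphi(z)=\max_{1\le k\le K+1}\{-z(S_k)-k\eta\},
\]
and let $H(z)=-\mathbf 1_{S_k}$ for the smallest maximizing $k$. The sets are nested, so $H(z_1)-H(z_2)$ is an indicator vector up to sign. This gives \eqref{eq:three}.

Let $z^k$ be the $k$-th query, and let $z^{K+1}$ be the output. Consider the run in which the $k$-th answer is computed from the first $k$ terms of the maximum. In this run $z^k$ depends only on the first $k-1$ letters and the method's own randomness, so $\mathbb Ez^k(S_k)\le1/B$. With probability at least $1-\zeta$ we thus have $z^k(S_k)\le\eta$ for all $k$. On this event the smallest maximizer at $z^k$ is at most $k$, and the run coincides with the true one.

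Take $u$ with $u(S_K)=1$ and $u(S_{K+1})=1-(K+1)\eta$. Then $H(u)=-\mathbf 1_{S_{K+1}}$, and $\ip{H(u)}{z^{K+1}-u}\ge1-(K+2)\eta=1-\zeta$.
\end{proof}

\section{Discussion}\label{sec:disc}

Theorem~\ref{th:main} also holds for VI with a convex $L$-smooth $G$ and a bounded monotone $H$, under the criterion $Q$. The lower bound transfers directly. Section~\ref{sec:upper} uses only \eqref{eq:D} and the convexity and Lipschitz continuity of $D(\cdot,u)$, and these hold for $D(z,u)=\ip{H(u)}{z-u}$.

Since the batch size is arbitrary, the lower bound covers $m$ nodes that hold the same objective and communicate without restriction. In that setting it bounds the number of synchronous local steps. It does not bound communication. It also does not apply when $G$ is a known consensus penalty, as in the decentralized application of \cite{KRYG}, because separate access is then automatic.

Our results are Euclidean and dimension-free, and cutting-plane methods can be faster in low dimension. Randomization is used only when $a>b^2$ and the inner loop of Algorithm~\ref{alg} calls $F$. We do not know whether a deterministic method can meet the same budgets there up to constant factors.

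\section{Conclusion}\label{sec:concl}

We have described, up to constant factors, the oracle budgets that solve Euclidean SPP with a smooth separable part and a Lipschitz coupling in every dimension, for $a$ and $b$ above an absolute constant. Unlike in minimization, the total cost $a+b^2$ of sliding depends on separate access to the two parts. When $a\gg b$, order $b^2$ separate evaluations are necessary and sufficient to attain it. With $o(b^2)$ of them, the cost is of order $ab$.

\end{document}
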